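# One Coordinate Is Enough: A Short Proof That Restricted Sampling Defeats Orthogonal Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaliaduonis, Putzky, Richter and Gatidis (2026) proved that when positive pairs share a block of latent coordinates, some non-orthogonal map has smaller asymptotic InfoNCE loss than every orthogonal map. Their proof computes the first variation of the loss along a deformation of the sphere. We give a proof that uses no derivative and evaluates no integral. The binary digits of one shared coordinate generate a uniform point on the sphere. The resulting map has the same uniformity term as an orthogonal map and no alignment error. This gives the exact loss gap, and the strict inequality also holds for every finite number of negatives. A separate symmetry argument recovers the smooth competitors of the original proof. We also give short proofs of the two companion theorems, on full-support sampling and on the corrected loss.

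## 1 Introduction

Contrastive learning trains an encoder to tell related observations from unrelated ones. A basic question is whether this training reveals the geometry of the latent variables behind the data.

Two kinds of answer are known. If positive pairs follow a von Mises-Fisher (vMF) law on the whole latent sphere, an optimal encoder at the matching temperature recovers the latents up to an orthogonal map (Zimmermann et al., 2021). If positive pairs share a content variable, an optimal encoder may keep the content and discard everything else (von Kügelgen et al., 2021).

Zaliaduonis et al. (2026), cited below as ZPRG, study the passage from the first regime to the second. Their main result, Theorem 4.5, says that freezing part of the latent vector makes orthogonal recovery strictly suboptimal. Their proof introduces a family of deformations and differentiates the alignment term along it. It then computes the velocity field, differentiates the nested integral in the uniformity term, and cancels the result using a vMF moment identity. Finally it combines the two expansions.

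Most of that work controls the change in the uniformity term. We choose a competitor for which this term does not change. Our contributions are:

- A proof of the main theorem of ZPRG, for all dimensions, temperatures and concentrations, by one exact comparison (Theorem 2). It also covers finitely many negatives and does not use the vMF form.
- A short proof that smooth maps arbitrarily close to the identity also beat every orthogonal map (Theorem 3). The theorem of ZPRG does not assert this, but their proof gives it.
- Short proofs of the two companion results (Theorems 1 and 4). The first needs no Mazur-Ulam theorem.

## 2 Related Work

**Alignment and Uniformity.** Wang and Isola (2020) split the limiting loss into an alignment term and a uniformity term. They showed that an encoder that is perfect for both is optimal, provided one exists. Zhao et al. (2026) use the same splitting to quantify excess loss. We need only the splitting, which we rederive. Our proofs do not use the deeper fact that the uniform law minimizes the uniformity term.

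**Encoders That Keep Only Shared Features.** The idea of our competitor comes from two earlier constructions. Von Kügelgen et al. (2021) use the Darmois construction to map the content to a uniform law on a cube of the same dimension. Robinson et al. (2021, Proposition 1) obtain optimal encoders that suppress a feature when each latent factor is already uniform on the output sphere. In a related direction, Saunshi et al. (2022) show that non-overlapping augmentations allow optimal encoders with poor downstream performance.

In the model of ZPRG, the shared block can have smaller dimension than the output sphere. We observe that this is no obstacle, because one uniform variable yields several independent ones when its digits are split. That device is classical (Kallenberg, 2002, Chapter 3).

**Identifiability Under Full Support.** The cross-entropy argument in Lemma A.1 is due to Zimmermann et al. (2021); see also Rusak et al. (2025). To pass from inner products to a linear map, ZPRG invoke the probabilistic Mazur-Ulam theorem of Zaliaduonis and Gatidis (2026). We integrate against the coordinate functions instead. Yao et al. (2026, Claim E.2) use a related integral-operator argument for Gram kernels that agree almost everywhere.

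## 3 Preliminaries

### 3.1 Contrastive Learning Framework

Let $\mathcal Z=\mathbb S^{k-1}$, with uniform probability measure $\sigma$. A *recovery map* is a measurable map $h:\mathcal Z\to\mathcal Z$. It represents the generative process followed by the encoder. We identify each $A\in O(k)$ with the recovery map $z\mapsto Az$.

### 3.2 Sampling Mechanism

Write $z=(u,v)\in\mathbb R^m\times\mathbb R^\ell$, where $m,\ell\ge1$ and $m+\ell=k$. Let $K(z)$ be the set of points of $\mathcal Z$ whose first block is $u$, and let $\sigma_z$ be its uniform probability measure. For almost every $z$, the set $K(z)$ is a sphere of positive radius, consisting of two points if $\ell=1$.

The anchor is $z\sim\sigma$. The positive sample $\tilde z$ is *vMF relative to* a measure $\rho$ if, given $z$, its density with respect to $\rho$ is

$$
p(y\mid z)=\frac{e^{\kappa z^\top y}}{\int e^{\kappa z^\top y'}\,d\rho(y')},\qquad \kappa>0 .
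$$

Taking $\rho=\sigma$ gives the *full-support conditional*. Taking $\rho=\sigma_z$ gives the *constrained conditional*, which is how ZPRG model violated diversity.

The constrained conditional is carried by $K(z)$ and has positive density there. It therefore satisfies

$$
\tilde u=u\ \text{ almost surely},\qquad \Pr(\tilde z\ne z)>0. \tag{1}
$$

### 3.3 InfoNCE as Alignment Plus Uniformity

Given $z$, draw negatives $y_1,\dots,y_M$ from a law $\nu_z$, independently of each other and of $\tilde z$. *Standard negatives* have $\nu_z=\sigma$, and *corrected negatives* have $\nu_z=\sigma_z$. At temperature $\tau>0$, the InfoNCE loss (van den Oord et al., 2018) is

$$
\mathcal L_M(h)=\mathbb E\log\!\Big(1+e^{-h(z)^\top h(\tilde z)/\tau}S_h\Big),
\qquad
S_h=\sum_{i=1}^M e^{h(z)^\top h(y_i)/\tau}.
$$

After division by $M$, the argument of the logarithm lies in $[e^{-2/\tau},\,1+e^{2/\tau}]$. The law of large numbers, applied given $(z,\tilde z)$, and bounded convergence therefore determine the limit as $M\to\infty$. Since $1-a^\top b=\frac12\|a-b\|^2$ for unit vectors, $\mathcal L_M(h)-\log M+1/\tau$ converges to

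$$
\mathcal L(h)=\frac1{2\tau}\,\mathbb E\|h(z)-h(\tilde z)\|^2+U(h),
\qquad
U(h)=\mathbb E\log\int e^{h(z)^\top h(y)/\tau}\,d\nu_z(y). \tag{2}
$$

Up to an additive constant, this is the asymptotic objective of ZPRG. Its two summands are the *alignment* and *uniformity* terms.

## 4 Theoretical Results

We keep the standing assumptions of ZPRG:

- (H1) anchors are uniform on $\mathcal Z=\mathbb S^{k-1}$, with $k\ge2$;
- (H2) representations are normalized, so recovery maps take values in $\mathcal Z$;
- (H3) measurable recovery maps are admissible, as in their capacity assumption (A4).

The main result is Theorem 2. Its proof is independent of the other three theorems.

### 4.1 Recovery Under Full-Support Sampling

**Theorem 1 (Orthogonal Recovery; cf. ZPRG, Theorem 4.4).** *Take the full-support conditional, standard negatives and $\kappa\tau=1$. Every global minimizer of $\mathcal L$ agrees almost everywhere with an orthogonal map.*

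*Proof.* Given in Appendix A.1.

*Proof sketch.* A minimizer reproduces the true conditional, so $h(z)^\top h(y)=z^\top y+c(z)$. Integrating against $y$ removes $c(z)$ and produces the orthogonal matrix.

The condition $\kappa\tau=1$ does not appear in the statements of Theorems 4.4 and 4.6 of ZPRG, but both proofs rely on it. The first presupposes that the true conditional can be matched exactly, which forces $\kappa\tau=1$. The second assumes it directly. Without some restriction on $\tau$, orthogonal maps need not be optimal in either setting (Remark A.2). The main theorem needs no such condition.

### 4.2 Failure of Recovery Under Violated Diversity

**Theorem 2 (Orthogonal Maps Are Suboptimal; contains ZPRG, Theorem 4.5).** *Take standard negatives, any $\tau>0$, and any positive-pair law satisfying (1), such as the constrained conditional with any $\kappa>0$. There is a recovery map $h_*$, not almost everywhere equal to an orthogonal map, such that*

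$$
\mathcal L(A)-\mathcal L(h_*)=\frac1{2\tau}\,\mathbb E\|z-\tilde z\|^2>0
\qquad\text{for all }A\in O(k).
$$

*Moreover, $\mathcal L_M(h_*)<\mathcal L_M(A)$ for all $M\ge1$ and all $A\in O(k)$.*

*Proof.* Given in Appendix A.2.

*Proof sketch.* Use the shared coordinate $z_1$ as a random seed for a uniform point $h_*(z)$ of the sphere. Then $h_*$ and $A$ have equal uniformity terms, and only $A$ has an alignment error.

The gap is the largest possible. By Theorem 1 of Wang and Isola (2020), maps with uniform output law minimize $U$ whenever such maps exist. Hence $h_*$ minimizes both terms of (2).

The map $h_*$ is discontinuous, but the failure of orthogonal recovery does not depend on this. For $t>0$, define the diffeomorphism

$$
h_t(u,v)=\frac{(tu,v)}{\|(tu,v)\|}.
$$

These are the competitors of ZPRG, whose parameter is $\lambda=1/t$.

**Theorem 3 (Smooth Competitors).** *Under the hypotheses of Theorem 2, $\mathcal L(h_t)<\mathcal L(A)$ for all $A\in O(k)$ and all $t>1$ sufficiently close to $1$.*

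*Proof.* Given in Appendix A.2.

*Proof sketch.* Stretching any one coordinate has the same first-order effect on $U$ as stretching any other. Stretching all coordinates together does nothing, so each effect is zero. Stretching the shared block brings positive pairs closer.

### 4.3 The Corrected Model

**Theorem 4 (Optimality Without Uniqueness; cf. ZPRG, Theorem 4.6).** *Take the constrained conditional, corrected negatives and $\kappa\tau=1$. Every orthogonal map is a global minimizer of $\mathcal L$. So is the non-orthogonal fold $z\mapsto(|z_1|,z_2,\dots,z_k)$.*

*Proof.* Given in Appendix A.3.

*Proof sketch.* The corrected loss involves only inner products within each set $K(z)$, and all of these maps preserve them.

## 5 Conclusion

With standard negatives, the uniformity term depends on an encoder only through the law of its output. One shared coordinate can produce the same law as the whole latent vector, at no cost in alignment. This is enough to rule out orthogonal recovery.

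**Limitations and future work.** The results compare population losses and say nothing about which map training finds. The exact gap concerns measurable encoders. It would be useful to know the best gap under a prescribed Lipschitz bound, since that would measure how much inductive bias can help.

## Impact Statement

This note simplifies the proofs of existing theoretical results. It introduces no data, experiments or training methods.

## Appendix A. Proofs of the Theoretical Results

### A.1 Proofs for Full-Support Sampling

Define the model density with respect to $\nu_z$ by

$$
q_h(y\mid z)=\frac{e^{h(z)^\top h(y)/\tau}}{\int e^{h(z)^\top h(y')/\tau}\,d\nu_z(y')}.
$$

**Lemma A.1 (Minimizers Match the Conditional).** *Suppose that $\tilde z$ is vMF relative to $\nu_z$ and that $\kappa\tau=1$. Then $h$ minimizes $\mathcal L$ if and only if, for almost every $z$, we have $q_h(\cdot\mid z)=p(\cdot\mid z)$ $\nu_z$-almost everywhere.*

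*Proof.* Equation (2) says that $\mathcal L(h)=1/\tau-\mathbb E\log q_h(\tilde z\mid z)$. The identity map $I$ has $q_I=p$, so

$$
\mathcal L(h)-\mathcal L(I)=\mathbb E_z\,\mathrm{KL}\big(p(\cdot\mid z)\,\|\,q_h(\cdot\mid z)\big).
$$

Relative entropy is nonnegative, and it vanishes exactly when the two laws agree. ∎

**Proof of Theorem 1.** Let $h$ be a minimizer. Taking logarithms in Lemma A.1 gives, for almost every $z$, a number $c(z)$ such that

$$
h(y)^\top h(z)=y^\top z+c(z)\qquad\text{for almost every }y.
$$

Put $B=k\int h(y)\,y^\top d\sigma(y)$. By symmetry, $\int y\,d\sigma=0$ and $k\int yy^\top d\sigma=I$. Hence, for almost every $z$,

$$
B^\top h(z)=k\int y\,\big(y^\top z+c(z)\big)\,d\sigma(y)=z .
$$

It follows that $B^\top B=k\int B^\top h(z)\,z^\top d\sigma(z)=I$. Thus $B\in O(k)$, and $h(z)=Bz$ almost everywhere. ∎

### A.2 Proofs for Violated Diversity

**Proof of Theorem 2.**

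*Step 1: A uniform point from one coordinate.* Since $k\ge2$, the coordinate $z_1$ has a continuous distribution function $F$. So $F(z_1)$ is uniform on $[0,1]$, and its binary digits $b_n=\lfloor 2^nF(z_1)\rfloor \bmod 2$, for $n\ge1$, are independent fair bits. Deal them into $k$ piles:

$$
w_j=\sum_{n\ge0}2^{-n-1}\,b_{nk+j},\qquad j=1,\dots,k .
$$

The $w_j$ are independent and uniform on $[0,1]$. With $\Phi$ the standard normal distribution function, $\xi=(\Phi^{-1}(w_j))_{j\le k}$ is a standard Gaussian vector. Set $h_*(z)=\xi/\|\xi\|$, and set $h_*(z)=(1,0,\dots,0)$ on the null set where this is undefined. Then $h_*$ is a Borel function of $z_1$ alone, and $h_*(z)\sim\sigma$.

Changing the sign of $z_k$ preserves $\sigma$ and $h_*(z)$, but changes $Az$ for almost every $z$. So $h_*$ is not almost everywhere equal to any $A\in O(k)$.

*Step 2: Comparison.* With standard negatives, $U(h)$ depends only on the law of $h(z)$. Both $h_*(z)$ and $Az$ have law $\sigma$, so $U(h_*)=U(A)$. By (1), $h_*(\tilde z)=h_*(z)$ almost surely, while $\|Az-A\tilde z\|=\|z-\tilde z\|$ is positive with positive probability. Equation (2) now gives

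$$
\mathcal L(A)-\mathcal L(h_*)=\frac1{2\tau}\,\mathbb E\|z-\tilde z\|^2>0 .
$$

This proves the theorem of ZPRG.

*Extension to finite $M$.* For both $h=h_*$ and $h=A$, the points $h(z),h(y_1),\dots,h(y_M)$ are independent and uniform. So $S_{h_*}$ and $S_A$ have the same law, and

$$
\mathcal L_M(h_*)=\mathbb E\log\big(1+e^{-1/\tau}S_A\big)
<\mathbb E\log\big(1+e^{-z^\top\tilde z/\tau}S_A\big)=\mathcal L_M(A).
$$

The inequality holds because $S_A>0$ and $z^\top\tilde z\le1$, with $z^\top\tilde z<1$ on an event of positive probability. ∎

The next proof uses the familiar fact that a symmetric function has equal partial derivatives on the diagonal (see, for example, Waterhouse, 1983).

**Proof of Theorem 3.** For $d\in(0,\infty)^k$, put $D=\operatorname{diag}(d)$, and let $G(d)$ be the value of $U$ at the map $z\mapsto Dz/\|Dz\|$. The function $G$ is smooth, because the inner integrand is smooth and positive and the sphere is compact.

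Coordinate permutations preserve $\sigma$ and inner products, so $G$ is symmetric in $d_1,\dots,d_k$. Its partial derivatives at $(1,\dots,1)$ are therefore equal. They sum to zero because $G(s,\dots,s)$ is constant in $s$. Hence they all vanish, and in particular $\frac{d}{dt}U(h_t)=0$ at $t=1$.

Since $\tilde u=u$, the vectors $(tu,v)$ and $(t\tilde u,\tilde v)$ have the same norm, and their difference is $z-\tilde z$. Thus

$$
\|h_t(z)-h_t(\tilde z)\|^2=\frac{\|z-\tilde z\|^2}{1+(t^2-1)\|u\|^2}.
$$

The $t$-derivative of this expression is uniformly bounded near $t=1$, so (2) gives

$$
\frac{d}{dt}\mathcal L(h_t)\Big|_{t=1}=-\frac1\tau\,\mathbb E\big[\|u\|^2\,\|z-\tilde z\|^2\big].
$$

This is negative by (1), since $u\ne0$ almost surely. Finally, $h_1=I$, and $\mathcal L(A)=\mathcal L(I)$ for every $A\in O(k)$ because $\mathcal L$ depends only on inner products. ∎

### A.3 Proofs for the Corrected Model

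**Proof of Theorem 4.** Let $h$ be an orthogonal map or the fold. Then $h(z)^\top h(y)=z^\top y$ for all $y\in K(z)$. For the fold, this holds because $y_1=z_1$ implies $|y_1||z_1|=y_1z_1$. Hence $q_h(\cdot\mid z)=p(\cdot\mid z)$ on $K(z)$, and Lemma A.1 shows that $h$ is a minimizer. The fold takes values in a hemisphere, so it is not almost everywhere equal to an orthogonal map. ∎

**Remark A.2 (Temperature in the Companion Theorems).** In the setting of Theorem 1 or Theorem 4, fix $\kappa$ and let $\tau\to0$. The quantity $\tau\log\int e^{z^\top y/\tau}d\nu_z(y)$ lies in $[-1,1]$. It tends to $1$, because $z$ belongs to the support of $\nu_z$. By bounded convergence,

$$
\tau\mathcal L(A)\longrightarrow1+\tfrac12\,\mathbb E\|z-\tilde z\|^2>1\qquad\text{for }A\in O(k).
$$

A constant map has $\tau\mathcal L=1$. At small temperatures, orthogonal maps are therefore not minimizers in either setting.
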